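\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\Si}{\mathbin{\mathsf{S}}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\Win}{\textsf{Window}}
\newcommand{\Flo}{\textsf{Floor}}
\newcommand{\Cei}{\textsf{Ceiling}}
\newcommand{\Mix}{\textsf{Mixed}}
\newcommand{\TbP}{TPTL$_{\mathrm b}$+P}
\newcommand{\col}{\mathrm{col}}
\newcommand{\Sum}{\mathit{Sum}}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\Flat}{\mathit{Flat}}
\newcommand{\Up}{\mathit{Up}}
\newcommand{\Down}{\mathit{Down}}
\newcommand{\Arc}{\mathit{Arc}}
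\newcommand{\inc}{\mathit{inc}}
\newcommand{\dec}{\mathit{dec}}
\newcommand{\rt}{\mathit{root}}
\newcommand{\fin}{\mathit{end}}
\newcommand{\yes}{\mathsf{yes}}
\newcommand{\no}{\mathsf{no}}
\newcommand{\und}{\mathord{?}}
\newcommand{\then}{\mathbin{\triangleright}}
\newcommand{\at}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\title{TPTL+Past without Monotonicity:\\ the Decidability Frontier for Guarded Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrete-time Timed Propositional Temporal Logic (TPTL) becomes highly
undecidable when timestamps may decrease, as the charge of a battery or the
value of a counter does. We show that guards on temporal operators, which were
introduced to keep TPTL with past operators elementary, can take the place of
monotonicity. We interpret TPTL+Past over arbitrary infinite sequences of
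natural numbers. A temporal operator applied to an open formula must stop as
soon as the change in value since its starting point leaves a given set, its
guard. For guards definable by timing constraints, with bounded intervals always
available, we prove that satisfiability is decidable if and only if the guards
are all bounded below or all bounded above. For interval guards and constants in
binary, we determine the complexity of satisfiability and of model checking
one-counter automata. Both are EXPSPACE-complete when the guards are bounded,
2EXPTIME-complete when they are bounded below, and 2EXPSPACE-complete when they
are bounded above. The last lower bound uses a comparison with zero. With
parameters and uninterpreted predicates on values, both one-sided logics are
2EXPSPACE-complete. All these logics are closed under negation and allow any
number of variables, and the one with guards bounded below contains both TPTL
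and bounded TPTL with Past.
\end{abstract}

\section{Introduction}

Many requirements on a system compare the values that some quantity takes at
different moments of an execution. Timed Propositional Temporal Logic
(TPTL)~\cite{AH94} expresses them with a \emph{freeze quantifier}, which stores
the current value in a variable. When the quantity is discrete time, TPTL is
EXPSPACE-complete. Alur and Henzinger also showed how fragile this result is.
Past operators make the logic non-elementary~\cite{AH93,AH94}, and allowing the
quantity to decrease makes it $\Sigma^1_1$-complete~\cite{AH94}.

The first obstacle can be avoided by restricting how far the operators see.
Della Monica et al.~\cite{DGMSS17} defined \emph{bounded TPTL with Past} (\TbP)
to encode timeline-based planning problems, and proved it EXPSPACE-complete.
Geatti, Gigante, Montanari, and Reynolds~\cite{GGMR18} recast it as a
\emph{guarded} fragment of TPTL+Past. They gave tableaux for TPTL and \TbP{}
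that differ only in their \emph{temporal shift operator}, the device that
updates a formula as time passes and eventually reaches a fixed point. In their
account the shift converges for two different reasons: for TPTL because time is
monotonic, and for \TbP{} because of the guards.

The second obstacle excludes counters, energy levels and other resources that
are both consumed and replenished, and it has proved more resistant. Over
non-monotonic values even Metric Temporal Logic is undecidable, for
satisfiability~\cite{CFFQ14} and for model checking one-counter
automata~\cite{Qua13}. Over infinite words the same holds with one variable and
equality tests only~\cite{DL09,DLS10}. Positive results are known for
deterministic automata~\cite{Qua13,FLQ17}, for constraints between consecutive
values~\cite{DG09}, and for weights accumulated over a bounded number of
steps~\cite{BKKW14}. Model checking is also decidable for \emph{flat} freeze
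LTL~\cite{LMOPW16,BQS19}, which stores a bounded number of values during a run
and is not closed under negation. None of these results covers nondeterministic
systems together with formulae that store a value at every position and test it
arbitrarily many steps later.

In this paper we show that guards remove the second obstacle as well. We drop
monotonicity and read a guard as an invariant: an operator sees a position only
if the value stays within the guard all the way there. On monotonic sequences
this agrees with the semantics of \TbP. We prove that (i)~a \emph{floor} on
every operator applied to an open formula gives a 2EXPTIME-complete logic, which
contains TPTL and \TbP; (ii)~a \emph{ceiling} gives a 2EXPSPACE-complete logic;
(iii)~requiring both gives an EXPSPACE-complete logic, while letting each
operator choose one of the two gives a $\Sigma^1_1$-complete one; and
(iv)~once bounded intervals are allowed, no family of guards definable by timing
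constraints is decidable unless it falls under (i) or (ii). The bounds in
(i)--(iii) are for interval guards and binary constants, and they also hold for
model checking one-counter automata. The logics in (i) and (ii) stay decidable
when values are compared with parameters or tested by uninterpreted predicates.

The proofs start from the observation that the two reasons for convergence
in~\cite{GGMR18} are instances of one: the evaluation of a formula never goes
far below a stored value. A floor guarantees this on any sequence. The ascents
and descents of the sequence can then be matched like calls and returns, and we
evaluate formulae along this matching, as is done for CaRet and for nested
words~\cite{AEM04,AABEIL08}. Ceilings are not simply the mirror image of floors,
because the natural numbers have a least element. Under a ceiling, zero lies at
the leaves of the tree formed by the matching. A formula can therefore require
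the tree to be balanced, which is not a regular property. We decide this case
with a two-way automaton that moves along the axis of values, a technique used
by Serre~\cite{Ser06} and by Bollig, Quaas, and Sangnier~\cite{BQS19}.

Section~\ref{sec:logic} defines the logics and states the results.
Section~\ref{sec:proc} develops a construction shared by the decidable cases and
then derives a procedure for each of them. Section~\ref{sec:proofs} proves the
construction sound and complete. Section~\ref{sec:lower} gives the lower bounds,
and Section~\ref{sec:concl} discusses what remains open.

\section{Guarded TPTL with Past}
\label{sec:logic}

Formulae are built from proposition letters $p$ and variables $x,y$ by the
grammar
\[
\phi ::= p \mid \neg\phi \mid \phi\lor\phi \mid x.\phi \mid x\le y+c \mid
x\equiv_m y+c \mid x\le c \mid \phi\U_I\phi \mid \phi\Si_I\phi ,
\]
where $c\in\Z$ and $m\ge1$. The set $I\subseteq\Z$ is the \emph{guard} of the
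operator. Except in Theorem~\ref{thm:frontier}, guards are intervals $[-l,u]$ of
integers with $l,u\in\N\cup\{\infty\}$. A formula is \emph{closed} if it has no
free variables. Its \emph{size} is the number of its distinct subformulae plus
the length of its constants in binary.

A \emph{state sequence} $\rho=(\sigma,\tau)$ gives each position $i\in\N$ a set
$\sigma_i$ of letters and a \emph{value} $\tau_i\in\N$. We assume neither
monotonicity nor any bound on $|\tau_{i+1}-\tau_i|$. A position $j>i$ is
\emph{$I$-visible} from $i$ if $\tau_k-\tau_i\in I$ whenever $i<k\le j$. A
position $j<i$ is $I$-visible from $i$ if the same holds whenever $j\le k<i$.
Given an environment $\xi$ from variables to $\N$, letters, connectives and
constraints have their usual meaning, and:
\begin{enumerate}
\item $\rho\models^i_\xi x.\phi$ iff
      $\rho\models^i_{\xi[x\leftarrow\tau_i]}\phi$;
\item $\rho\models^i_\xi\phi_1\U_I\phi_2$ iff there is $j>i$, $I$-visible from
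      $i$, with $\rho\models^j_\xi\phi_2$ and $\rho\models^k_\xi\phi_1$ for all
      $i<k<j$;
\item $\rho\models^i_\xi\phi_1\Si_I\phi_2$ iff there is $j<i$, $I$-visible from
      $i$, with $\rho\models^j_\xi\phi_2$ and $\rho\models^k_\xi\phi_1$ for all
      $j<k<i$.
\end{enumerate}
A \emph{model} of a closed formula satisfies it at position $0$. We omit the
guard $\Z$, and write $\X_I\phi$ for $\bot\U_I\phi$, $\F\phi$ for
$\phi\lor(\top\U\phi)$, and $\G\phi$ for $\neg\F\neg\phi$.

\begin{definition}[Guarded logics]
A temporal operator is \emph{plain} if its guard is $\Z$ and its arguments are
closed. A formula belongs to \Flo{} if the guard $[-l,u]$ of every non-plain
operator has $l<\infty$, and to \Cei{} if every such guard has $u<\infty$. It
belongs to \Win{} if it belongs to both, and to \Mix{} if every such guard has
at least one finite end.
\end{definition}

For example, let the value be the charge of a battery. The \Flo{} formula
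\[
\G\Bigl(\mathit{req}\to x.\bigl(\neg\mathit{abort}\U_{[-20,\infty)}
 (\mathit{sent}\land(\top\U_{[0,\infty)}y.(\mathit{idle}\land y\ge x+10)))\bigr)\Bigr)
\]
asks that every request be served without aborting, and without the charge
falling by more than $20$ on the way. From then on, the charge must not go below
its level at the time of sending until the system is idle with at least $10$
units more than at the request.

Monotonicity and progress are expressed in \Flo{} by
$\G\X_{[0,\infty)}\top\land\G\F\neg\X_{[0,0]}\top$. Under this formula the guard
$[0,\infty)$ does not restrict a future operator, and the guard $[-w,w]$ is the
bound $w$ of \TbP. The non-strict operators are definable from the strict ones.
Hence \Flo{} contains TPTL and \TbP, with a linear increase in size.

The tableaux of~\cite{GGMR18} look for models whose steps are bounded and
ultimately periodic. Such models need not exist here. All models of the \Cei{}
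formula
\[
p\land x.(x=1)\land\G(p\leftrightarrow\X\neg p)\land\G(\neg p\to x.(x\le0))\land
\G\bigl(p\to x.(\neg p\U_{(-\infty,1]}y.(p\land y=x+1))\bigr)
\]
have the values $1,0,2,0,3,0,\dots$

We also consider \emph{symbolic} formulae, which may contain constraints
$x\le\pi+c$ and $P(x)$. An \emph{interpretation} fixes each \emph{parameter}
$\pi\in\N$ and each \emph{predicate} $P\subseteq\N$ for the whole sequence.
Parameters do not count as free variables, so they may occur under plain
operators. We call $x\le c$, $x\le\pi+c$ and $P(x)$ \emph{unary} constraints.
Formulae have no parameters or predicates unless they are called symbolic.

A \emph{one-counter automaton} has finitely many states, each labelled by a set
of letters, some initial states, and transitions $(q,\chi,c,q')$. Here $c\in\Z$
is in binary and $\chi(x)$ is a Boolean combination of unary constraints. The
transition leads from $(q,t)$ to $(q',t+c)$ if $\chi(t)$ holds and $t+c\ge0$. An
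infinite run from an initial state and value $0$ defines a state sequence.
\emph{Model checking} asks whether some run is a model of a given formula. In
the symbolic versions of satisfiability and model checking the interpretation is
quantified existentially, and the tests $\chi$ may be symbolic.

Using fresh letters for the states, a transition is described by
$q\land x.(\chi(x)\land\X_{[-|c|,|c|]}\,y.(q'\land y=x+c))$. So the runs of an
automaton are defined by a \Win{} formula of polynomial size, and model checking
reduces to satisfiability in each of our logics.

\begin{theorem}[Complexity]\label{thm:main}
Satisfiability and model checking are EXPSPACE-complete for \Win,
2EXPTIME-complete for \Flo, 2EXPSPACE-complete for \Cei, and
$\Sigma^1_1$-complete for \Mix.
\end{theorem}

\begin{theorem}[Symbolic formulae]\label{thm:symbolic}
Symbolic satisfiability and model checking are 2EXPSPACE-complete for \Flo{} and
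for \Cei. For a closed symbolic formula of either logic, the set of
interpretations under which it has a model is effectively definable in monadic
second-order logic over $(\N,<)$.
\end{theorem}

In particular, one can decide whether there are parameter values under which
\emph{all} runs of an automaton satisfy such a formula.

For the last result, call a set of integers $d$ a \emph{definable guard} if it
is given by a Boolean combination of conditions $d\le c$ and $d\equiv_m c$. For
a family $\mathcal I$ of definable guards, let $L(\mathcal I)$ consist of the
formulae in which the guard of each non-plain operator is a member of
$\mathcal I$, written by its definition, or a bounded interval $[-l,u]$.

\begin{theorem}[Decidability frontier]\label{thm:frontier}
Satisfiability for $L(\mathcal I)$ is decidable if all members of $\mathcal I$
are bounded below, or if all are bounded above. Otherwise it is
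$\Sigma^1_1$-complete.
\end{theorem}

\section{The decision procedures for \Cei, \Flo, and \Win}
\label{sec:proc}

We first reduce satisfiability, for both one-sided logics, to the existence of a
certain infinite path. The reduction is proved correct in
Section~\ref{sec:proofs}. We then derive the three upper bounds.

\subsection{The shared construction}

A state sequence is a \emph{walk} if $\tau_0=0$ and $|\tau_{i+1}-\tau_i|\le1$
for all $i$. Let $\inc=x.\X_{[-1,1]}y.(y=x+1)$ and
$\dec=x.\X_{[-1,1]}y.(y=x-1)$.

\begin{lemma}[Reduction to walks]\label{lem:walk}
From a closed, possibly symbolic, formula $\phi$ of \Win, \Flo, or \Cei{} one
can compute in polynomial time a formula $\phi'$ of the same logic such that,
under every interpretation, $\phi$ has a model iff some walk is a model of
$\phi'$.
\end{lemma}
\begin{proof}
Take a fresh letter $o$. Define $\psi^*$ by recursively replacing
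$\psi_1\U_I\psi_2$ with $(\neg o\lor\psi_1^*)\U_I(o\land\psi_2^*)$, and likewise
for $\Si_I$. Let $\phi'$ say that $\phi^*$ holds at the first $o$-position, and
that
\[
\G\F o\land\G\bigl(\X o\lor(\inc\land\X\,\inc)\lor(\dec\land\X\,\dec)\bigr).
\]
A walk satisfying the displayed formula is monotonic between consecutive
$o$-positions. Guards are intervals containing $0$, so visibility between
$o$-positions is the same in the walk as in the subsequence of its
$o$-positions. By induction, $\psi^*$ holds at an $o$-position iff $\psi$ holds
there in the subsequence. Every state sequence arises as such a subsequence:
insert the missing values between neighbouring positions, and put
$0,\dots,\tau_0-1$ in front.
\end{proof}

From now on we consider only walks. Fix an interpretation and a closed, possibly
symbolic, formula $\phi$ of size $n$. Put $\eps=1$ if we treat $\phi$ as a
\Flo{} formula, and $\eps=-1$ if we treat it as a \Cei{} formula. The
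\emph{height} of position $i$ is $h_i=\eps\tau_i$. We read guards in terms of
heights, that is, we replace $I$ by $\eps I$. In both cases, every non-plain
guard now has the form $[-l,u]$ with $l$ finite.

Let $C$ bound the absolute values of the constants $c$ and of the finite ends of
guards. Let $M$ be $2C+2$ times the product of the moduli. The \emph{colour}
$\col(t)$ of $t\in\N$ consists of $t\bmod M$ and the set of unary constraints of
$\phi$ that are true of $t$. The \emph{drop} $D(\psi)$ of a subformula is the
largest sum of the numbers $l$ of the non-plain operators along a branch of its
syntax tree. Put $W=D(\phi)$ and $H=W+C+1$.

\begin{definition}[Closure]
An \emph{item} for a subformula $\psi$ is a tuple $e=(\psi,\gamma,\alpha,d)$
where:
\begin{enumerate}
\item $\gamma$ gives a colour to each free variable of $\psi$;
\item $\alpha$ is a set of constraints $x\le y+c$ of $\phi$ with $x,y$ free in
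      $\psi$;
\item $d$ gives each free variable of $\psi$ an integer in
      $[D(\psi)-W,\;D(\psi)+C+1]$.
\end{enumerate}
The \emph{closure} of $\phi$ is the set of all items.
\end{definition}

The closure has $2^{n^{O(1)}}$ elements. A closed subformula has exactly one
item, which we identify with it. The number $d(x)$ records how far the current
height lies above the height stored in $x$, up to a cap. The next definition
adapts the shift of~\cite{AH94,GGMR18}.

\begin{definition}[Temporal shift]
Let $e=(\psi,\gamma,\alpha,d)$, and let $\psi_k$ be an argument of the Boolean
or temporal operator at the top of $\psi$. Let $\delta=0$ in the Boolean case,
and let $\delta\ge-l$ if the operator has guard $[-l,u]$. The item $e_k^\delta$
for $\psi_k$ is obtained by restricting $\gamma,\alpha,d$ to the free variables
of $\psi_k$, and replacing $d(x)$ by $\min(d(x)+\delta,\;D(\psi_k)+C+1)$.

If $\psi=y.\psi_1$ and $\kappa$ is a colour, the item $e[\kappa]$ for $\psi_1$
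inherits $\gamma,\alpha,d$. If $y$ is free in $\psi_1$, we also put
$\gamma(y)=\kappa$ and $d(y)=0$. In that case we add to $\alpha$ the constraints
between $y$ and a free variable $x$ of $\psi_1$, possibly $y$ itself, that are
true when $y-x=\eps d(x)$.
\end{definition}

For a non-plain operator we have $D(\psi_k)\le D(\psi)-l$, so
$d(x)+\delta\ge D(\psi_k)-W$ and $e_k^\delta$ is an item. The shift converges:
since $d(x)+H\ge D(\psi)+C+1$,
\begin{equation}\label{eq:conv}
e_k^\delta=e_k^H\qquad\text{for all }\delta\ge H .
\end{equation}
For a plain operator, $e_k^\delta$ does not depend on $\delta$.

We define when an item $e=(\psi,\gamma,\alpha,d)$ \emph{holds} at position $i$
of a walk. A letter is read from $\sigma_i$, a constraint $x\le y+c$ from
$\alpha$, and any other constraint from $\gamma$. A Boolean connective is
applied to the items $e_k^0$. If $\psi=y.\psi_1$, then $e$ holds iff
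$e[\col(\tau_i)]$ does. If $\psi=\psi_1\U_I\psi_2$, then $e$ holds iff there is
a visible $j>i$ such that $e_2^{h_j-h_i}$ holds at $j$ and $e_1^{h_k-h_i}$ holds
at each $k$ strictly between $i$ and $j$. The clause for $\Si_I$ is symmetric.

\begin{lemma}\label{lem:shift}
Suppose that $a(x)=h_i-\eps\xi(x)$ is at least $D(\psi)-W$ for every $x$ free in
$\psi$. Let $e$ be the item for $\psi$ in which $\gamma(x)=\col(\xi(x))$, the
set $\alpha$ consists of the constraints true under $\xi$, and
$d(x)=\min(a(x),D(\psi)+C+1)$. Then $\rho\models^i_\xi\psi$ iff $e$ holds at
$i$.
\end{lemma}
\begin{proof}
Call $e$ the item of $(\psi,\xi,i)$. We use induction on $\psi$. Letters and
constraints are immediate, and so are plain operators, whose arguments are
closed.

Consider a non-plain operator, and a position $j$ with $\delta=h_j-h_i\ge-l$.
Then $a(x)+\delta\ge D(\psi_k)-W$. If $d(x)\ne a(x)$, then both $d(x)+\delta$
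and $a(x)+\delta$ are at least $D(\psi)+C+1-l\ge D(\psi_k)+C+1$. Hence the item
of $(\psi_k,\xi,j)$ is $e_k^\delta$. The operator inspects only such positions
$j$, so the claim follows. Boolean connectives are the case $j=i$, $l=0$ of this
argument.

Let $\psi=y.\psi_1$. Under $\xi'=\xi[y\leftarrow\tau_i]$ we have
$y-x=\eps a(x)$. Either $a(x)=d(x)$ or both exceed $C$, so the two numbers
decide every constraint between $x$ and $y$ in the same way. Hence the item of
$(\psi_1,\xi',i)$ is $e[\col(\tau_i)]$.
\end{proof}

A temporal item still refers to the height at which it started, and the walk may
climb arbitrarily far above this height and come back. We handle this by
matching steps. A step $(i,i+1)$ is \emph{up}, \emph{flat} or \emph{down}
according to the change in height. An \emph{arc} is a pair $(i,j)$ with
$j\ge i+2$, $h_i=h_j$, and $h_k>h_i$ for all $i<k<j$. Its first step
\emph{opens} it and its last step \emph{closes} it. An up or down step that
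neither opens nor closes an arc is \emph{unmatched}. A position is \emph{outer}
if it is not strictly inside an arc. Position $0$ is outer.

\begin{lemma}\label{lem:arcs}
Let $i$ be outer. If $(i,j)$ is an arc, the next outer position $i^+$ is $j$. If
no arc starts at $i$, then $i^+=i+1$ and the step $(i,i+1)$ is flat or
unmatched. Moreover, no unmatched down step comes after an unmatched up step.
\end{lemma}
\begin{proof}
An arc with $j$ strictly inside it starts lower than $h_j$, hence before $i$,
and so would have $i$ strictly inside it too. If no arc starts at $i$, then any
arc that has $i+1$ strictly inside it, or that ends at $i+1$, has $i$ strictly
inside it. Finally, let $(k,k+1)$ be an unmatched up step. All later heights are
at least $h_{k+1}$. So a later down step arrives at a height already visited
since $k+1$, and closes an arc.
\end{proof}

Let $e$ be a temporal item with guard $[-l,u]$, and let $\delta\ge-l$. The
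\emph{verdict} $v_k(e,\delta)$ at position $k$ is given by the first applicable
case: it is $\no$ if $\delta>u$; it is $\yes$ if $e_2^\delta$ holds at $k$; it
is $\no$ if $e_1^\delta$ fails at $k$; and it is $\und$ otherwise.
By~\eqref{eq:conv}, and because a finite $u$ is less than $H$, we have
$v_k(e,\delta)=v_k(e,H)$ for $\delta\ge H$. The \emph{product} of a finite or
infinite sequence of verdicts is its first entry other than $\und$, or $\und$ if
there is none. We write $g\then g'$ for the product of two verdicts.

\begin{definition}[Scan]
The \emph{scans} of a non-plain temporal item $e$ are the triples
$s=(e,\delta,r)$ with $0\le r\le l$ and $r-l\le\delta\le H$. Its \emph{main}
scan is $(e,0,l)$. We put $s^\uparrow=(e,\min(\delta+1,H),0)$ and, if $r>0$,
$s^\downarrow=(e,\delta-1,r-1)$. A plain item $e$ has the scans $(e,H,0)$ and
$(e,H,\infty)$, both with $s^\uparrow=(e,H,0)$. The second is its main scan, and
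satisfies $s^\downarrow=s$.

A scan $s=(e,\delta,r)$ of an until item is a \emph{future} scan. Its
\emph{outcome} $[s]_i$ is the product of the verdicts $v_k(e,\delta+h_k-h_i)$
for $k=i+1,i+2,\dots$, for as long as $h_k\ge h_i-r$. The outcome of a
\emph{past} scan, belonging to a since item, is defined in the same way with
$k=i-1,i-2,\dots,0$.
\end{definition}

A temporal item holds at $i$ iff its main scan has outcome $\yes$ at $i$, as one
sees by taking the nearest witness. Write $\at{s}_k$ for
$v_k(e,\delta)\then[s]_k$, and put $\at{s^\downarrow}_k=\und$ when $r=0$.
Table~\ref{tab:eq} lists the equations that outcomes will be shown to satisfy.
They play the part of the expansion rules of a tableau.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Step $(i,i+1)$ & Future scan $s$ & Past scan $s$\\
\midrule
flat & $[s]_i=\at{s}_{i+1}$ & $[s]_{i+1}=\at{s}_i$\\
up, unmatched & $[s]_i=\at{s^\uparrow}_{i+1}$ & $[s]_{i+1}=\at{s^\downarrow}_i$\\
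down, unmatched & $[s]_i=\at{s^\downarrow}_{i+1}$ & $[s]_{i+1}=\at{s^\uparrow}_i$\\
opens the arc $(i,j)$ & $[s]_i=\at{s^\uparrow}_{i+1}\then\at{s}_j$
  & $[s]_{i+1}=\at{s^\downarrow}_i$\\
closes the arc $(j,i+1)$ & $[s]_i=\at{s^\downarrow}_{i+1}$
  & $[s]_{i+1}=\at{s^\uparrow}_i\then\at{s}_j$\\
\bottomrule
\end{tabular}
\caption{The scan equations. In addition, $[s]_0=\und$ for every past scan $s$.}
\label{tab:eq}
\end{table}

At an outer position $i$, the equation of a future scan $s$ reads either
$[s]_i=\und$ or
\begin{equation}\label{eq:outer}
[s]_i=g\then[s']_{i^+},\qquad s'\in\{s,s^\uparrow,s^\downarrow\}.
\end{equation}
Here $g$ is a verdict at $i^+$, preceded by $\at{s^\uparrow}_{i+1}$ if $(i,i^+)$
is an arc. We say that $s$ is \emph{postponed} at $i$ if its equation
is~\eqref{eq:outer} with $s'=s$, $g=\und$ and $[s]_i\ne\und$.

\begin{definition}[Atom and pre-model]
An \emph{atom} consists of a set of letters of $\phi$, a colour, a truth value
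for each item, and an outcome for each scan. In an atom, non-temporal items obey
their defining clauses, and a temporal item is true iff its main scan has
outcome $\yes$.

A \emph{pre-model} on a walk is a sequence of atoms $\Delta_i$, with letters
$\sigma_i$ and colours $\col(\tau_i)$, that satisfies the scan equations and is
\emph{fair}: for each future scan there are infinitely many outer positions at
which it is not postponed. In these conditions, outcomes and verdicts are read
from the atoms.
\end{definition}

The number $A$ of atoms is doubly exponential in $n$. Let $\Init$ be the set of
atoms in which $\phi$ is true and every past scan has outcome $\und$. Let
$\Flat$, $\Up$ and $\Down$ be the sets of pairs $(\Delta_i,\Delta_{i+1})$ that
satisfy the first, second and third row of Table~\ref{tab:eq}, respectively. The
equations of the two steps that open and close an arc $(i,j)$ mention only
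$(\Delta_i,\Delta_{i+1},\Delta_{j-1},\Delta_j)$. Let $\Arc$ be the set of
quadruples satisfying them. Each tuple in these four relations determines which
scans are postponed at its first position. All these sets are independent of the
interpretation, and computable in time polynomial in $A$.

For $t\in\N$, the \emph{summary} $\Sum(t)$ consists of the pairs
$(\Delta,\Delta')$ that have a \emph{witness}. This is a finite sequence of
pairs of a value and an atom of that value's colour, leading from $(t,\Delta)$
to $(t,\Delta')$. Its values change by at most $1$ at each step, its height
never falls below $\eps t$, its flat steps are in $\Flat$, and its arcs are in
$\Arc$. Put $\Sum(-1)=\emptyset$. Splitting off the first flat step or arc of a
witness shows that the summaries form the least family closed under the
following rules, where $\Delta$ has colour $\col(t)$:
\begin{enumerate}
\item[(S1)] $(\Delta,\Delta)\in\Sum(t)$;
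\item[(S2)] $(\Delta,\Delta'')\in\Sum(t)$ if $(\Delta,\Delta')\in\Flat$ and
      $(\Delta',\Delta'')\in\Sum(t)$;
\item[(S3)] $(\Delta,\Delta'')\in\Sum(t)$ if
      $(\Delta,\Gamma,\Gamma',\Delta')\in\Arc$,
      $(\Gamma,\Gamma')\in\Sum(t+\eps)$ and $(\Delta',\Delta'')\in\Sum(t)$.
\end{enumerate}

\begin{definition}[Outer path]
An \emph{outer path} is an infinite sequence of moves between pairs
$(t,\Delta)$, where $t\in\N$ and $\Delta$ has colour $\col(t)$. It starts with
$t=0$ and $\Delta\in\Init$. A \emph{move} from $(t,\Delta)$ uses
\begin{enumerate}
\item a pair $(\Delta,\Delta')$ in $\Flat$, $\Up$ or $\Down$, and leads to
      $(t,\Delta')$, $(t+\eps,\Delta')$ or $(t-\eps,\Delta')$, respectively; or
\item a tuple $(\Delta,\Gamma,\Gamma',\Delta')\in\Arc$ with
      $(\Gamma,\Gamma')\in\Sum(t+\eps)$, and leads to $(t,\Delta')$.
\end{enumerate}
No $\Down$ move may come after an $\Up$ move, and for each future scan there
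must be infinitely many moves that do not postpone it.
\end{definition}

\begin{proposition}\label{prop:path}
Under any interpretation, some walk is a model of $\phi$ iff there is an outer
path.
\end{proposition}

The two directions are Theorems~\ref{thm:sound} and~\ref{thm:complete} below.

\subsection{The procedure for \Cei{} and for symbolic formulae}

A \emph{two-way alternating automaton} reads an infinite word. Its transitions
are positive Boolean formulae over pairs of a state and a move in $\{-1,0,1\}$,
and the move $-1$ is blocked at the first position. A run is a finitely
branching tree. It is accepting if every infinite branch meets an accepting
state infinitely often. Non-emptiness of these automata is in
PSPACE~\cite{Ser06} (see also \cite[Theorem~3.2]{BQS19}), and their languages
are effectively $\omega$-regular~\cite{Var98}.

We run such an automaton on the \emph{colour word}
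$\col(0)\col(1)\col(2)\cdots$ of an interpretation. The colour words of all
interpretations are recognised by a nondeterministic B\"uchi automaton of
exponential size. It stores $t\bmod M$, $\min(t,C+1)$ and, for each parameter
$\pi$, the number $t-\pi$ clipped to $[-C-1,C+1]$. It guesses the non-positive
initial value of each clipped number and the moment when it leaves $-C-1$, and
it requires each of them to reach $C+1$.

The alternating automaton runs this check and, in parallel, guesses an outer
path. It has two further kinds of states.

A \emph{summary state} $(\Delta,\Delta'')$ at position $t$ checks the colour of
$\Delta$ and chooses an instance of (S1), (S2) or (S3). It then branches
universally to the summary premises of that instance, at $t$ or $t+\eps$.
Summary states are not accepting and lead only to summary states. By K\"onig's
lemma, an accepting run from such a state is a finite derivation. So one exists
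iff $(\Delta,\Delta'')\in\Sum(t)$.

A \emph{path state} holds an atom, a bit recording whether an $\Up$ move has
occurred, and a pointer to a future scan. It checks the colour of its atom,
chooses a move allowed by the bit, and moves the head accordingly. For an $\Arc$
move it also sends the summary state $(\Gamma,\Gamma')$ to $t+\eps$. The pointer
advances cyclically whenever the chosen move does not postpone the scan it
points to. An accepting state is visited each time the pointer completes a
round.

By Lemma~\ref{lem:walk} and Proposition~\ref{prop:path}, this automaton accepts
exactly the colour words of the interpretations under which the input formula
has a model. Its size is polynomial in $A$, so non-emptiness is decided in doubly
exponential space. Its language is $\omega$-regular, and the colour of $t$ is
definable from $t$ and the interpretation in monadic second-order logic over
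$(\N,<)$. This proves the upper bound for \Cei{} in Theorem~\ref{thm:main}, and
all of Theorem~\ref{thm:symbolic} except hardness.

\subsection{The procedure for \Flo}

Let $\eps=1$, with no parameters or predicates. Then $\col(t)=\col(t+M)$ for
$t>C$. Each stage of the fixed-point iteration for $\Sum(t)$ depends only on
$\col(t),\col(t+1),\dots$, so it has the same periodicity. We can therefore
identify $C+M+1$ with $C+1$, and compute $\Sum(0),\dots,\Sum(C+M)$ by saturation
in time polynomial in $A$.

An outer path has no $\Down$ move. Indeed, the first one would precede all $\Up$
moves and lead to the value $-1$. So the outer paths are the liftings of the
fair paths from $\{0\}\times\Init$ in the finite graph of the other moves on the
pairs $(t,\Delta)$ with $t\le C+M$, under the same identification. Such a path
exists iff some reachable strongly connected component contains a move and, for
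each future scan, contains a move that does not postpone it. This takes time
polynomial in $A$, so \Flo{} is in 2EXPTIME.

\subsection{The procedure for \Win}

Here arcs are not needed. Take $\eps=1$, and let $e$ be a non-plain until item
with guard $[-l,u]$. Let $R_b$ say that the current value is congruent to $b$
modulo $M$, and put
$E_k^b=\bigvee_{-l\le\delta\le u}(R_{b+\delta}\land e_k^\delta)$. On walks, $e$
is equivalent to
\[
\bigvee_{0\le b<M}\bigl(R_b\land(E_1^b\U E_2^b)\bigr).
\]
Indeed, $M\ge l+u+2$, so within the guard the residue determines the
displacement. A walk can leave the guard only through the displacement $-l-1$ or
$u+1$, and there neither $E_1^b$ nor $E_2^b$ holds. Since items are treated in
the same way, and a freeze item is a case distinction on the current colour.

By Lemma~\ref{lem:shift}, $\phi$ is thus equivalent on walks to a formula of LTL
with past over letters and colours, with exponentially many distinct
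subformulae. The usual construction~\cite{LP00} turns it into a B\"uchi
automaton whose states can be written, and whose transitions can be checked, in
exponential space. The colour sequences of walks are generated by a one-counter
automaton with unit updates and zero tests. It keeps $t\bmod M$ and
$\min(t,C+1)$ in its state, and $\max(0,t-C-1)$ in its counter. B\"uchi
non-emptiness for such one-counter automata is in nondeterministic logarithmic
space~\cite{DG09}. Applied on the fly to the product, this places \Win{} in
EXPSPACE.

\section{Soundness and Completeness}
\label{sec:proofs}

We now prove Proposition~\ref{prop:path}. Every walk has a \emph{canonical}
sequence of atoms, which records the actual truth values of items and the actual
outcomes of scans. Both directions use the following fact.

\begin{lemma}\label{lem:canon}
The canonical sequence of a walk is a pre-model.
\end{lemma}
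\begin{proof}
Let $s=(e,\delta,r)$ be a future scan. After a flat step, the rest of the
product defining $[s]_i$ is $[s]_{i+1}$. After a down step the product is empty
if $r=0$. Otherwise its rest is $[s^\downarrow]_{i+1}$, which has the same lowest
admissible height and the same verdicts.

After an up step, $\at{s^\uparrow}_{i+1}$ is a product over the positions from
$i+1$ up to, and excluding, the first return to height $h_i$. If there is no
return, it runs over all positions from $i+1$ on. Its verdicts agree with those
of $[s]_i$. This is clear if $\delta<H$, and if $\delta=H$ then both
displacements are at least $H$. If there is a return at $j$, the rest of the
product is $\at{s}_j$. Past scans are symmetric, and their product at position
$0$ is empty. So the equations hold.

Suppose that $s$ is postponed at every outer position from $i$ on. The
factor $g$ in~\eqref{eq:outer} is the part of the product between one outer
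position and the next. All these factors are $\und$, so every verdict in the
product defining $[s]_i$ is $\und$. Then $[s]_i=\und$, which contradicts
postponement at $i$.
\end{proof}

\subsection{Soundness}

The main point is that the equations and fairness leave no freedom.

\begin{lemma}\label{lem:unique}
The only pre-model on a walk is the canonical one.
\end{lemma}
\begin{proof}
Call an entry of a given pre-model \emph{correct} if it equals the canonical
one. We show by induction on subformulae that all their items and scans are
correct at all positions. For non-temporal items this follows from the
definition of an atom. Let $e$ be temporal. By induction its verdicts are
correct, and it suffices to show that its scans are correct.

The equation of a past scan refers only to earlier positions, so past scans are
correct by induction on the position. Future scans are treated in three stages.

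\emph{Stage 1.} Let $s$ have $r=0$, and suppose that some position after $i$ is
lower than $i$. We show that $[s]_i$ is correct, by induction on $k-i$, where
$k$ is the first such position. After a down step the outcome is $\und$. After a
flat step we apply the induction hypothesis at $i+1$. An up step must open an
arc $(i,j)$ with $j<k$. We then apply the hypothesis to $s^\uparrow$ at $i+1$,
whose first lower position is $j$, and to $s$ at $j$.

It follows that $\at{s^\uparrow}_{i+1}$ is correct for every scan $s$ of $e$ and
every arc $(i,j)$. Hence the factor $g$ in~\eqref{eq:outer} is always correct.

\emph{Stage 2.} Suppose that a scan $s_0$ is incorrect at an outer position
$i_0$. By Lemma~\ref{lem:canon}, its equation holds in both sequences of atoms.
So the equation has the form~\eqref{eq:outer} with $g=\und$, and the scan
$s_1=s_0'$ is incorrect at $i_1=i_0^+$. Repeating the argument gives scans
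$s_0,s_1,\dots$ at consecutive outer positions $i_0,i_1,\dots$, with every
factor $g$ equal to $\und$. In each of the two pre-models, $[s_k]_{i_k}$ does
not depend on $k$.

The sequence $s_k$ is eventually constant. Indeed, $r$ never increases, so it
stabilises. If it stabilises at a positive number or at $\infty$, the scan no
longer changes. If it stabilises at $0$, then from that point $\delta$ is
non-decreasing and bounded by $H$. The two pre-models give different outcomes,
so one of them gives an outcome other than $\und$. In that pre-model the final
scan is postponed at all but finitely many outer positions, which contradicts
fairness.

\emph{Stage 3.} Let $i$ be a position that is not outer, and let $k$ be the
first outer position after it. The equations at $i$ refer only to positions in
$(i,k]$, because $k$ is not strictly inside an arc. So the scans at $i$ are
correct, by induction on $k-i$.
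\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
If there is an outer path, then some walk is a model of $\phi$.
\end{theorem}
\begin{proof}
Replace each $\Arc$ move by an up step, a witness for its pair
$(\Gamma,\Gamma')$, and a down step. This gives a walk labelled by atoms of the
right colours, and we take its letters from the atoms.

No $\Down$ move follows an $\Up$ move. So every position after the start of an
$\Up$ move is higher than that start, and every position before the end of a
$\Down$ move is higher than that end. These steps are therefore unmatched. Each
$\Arc$ move becomes an arc. A witness starts and ends at its lowest height, so
each of its non-flat steps opens or closes an arc within it. Thus the positions
of the path are exactly the outer positions, and every step satisfies the
appropriate row of Table~\ref{tab:eq}.

Since the path is fair and starts in $\Init$, the labelling is a pre-model in
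which $\phi$ is true at position $0$. It is canonical by
Lemma~\ref{lem:unique}, and so the walk satisfies $\phi$ by
Lemma~\ref{lem:shift}.
\end{proof}

\subsection{Completeness}

\begin{theorem}[Completeness]\label{thm:complete}
If some walk is a model of $\phi$, then there is an outer path.
\end{theorem}
\begin{proof}
Take the canonical pre-model. By Lemma~\ref{lem:shift}, $\Delta_0\in\Init$. List
the pairs $(\tau_i,\Delta_i)$ at the outer positions. By Lemma~\ref{lem:arcs},
consecutive ones are joined by a flat step, an unmatched step, or an arc
$(i,j)$. The corresponding tuple belongs to $\Flat$, $\Up$, $\Down$ or $\Arc$ by
Lemma~\ref{lem:canon}. In the last case, positions $i+1,\dots,j-1$ form a witness
for $(\Delta_{i+1},\Delta_{j-1})\in\Sum(\tau_i+\eps)$. The condition on the order
of moves follows from Lemma~\ref{lem:arcs}, and the condition on postponed scans
is fairness.
\end{proof}

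\section{Lower bounds and undecidability}
\label{sec:lower}

The lower bounds for the decidable logics share an encoding of finite trees. We
describe it first, then apply it, and finally turn to the undecidable cases.

\subsection{Trees as walks}

Consider finite trees labelled by an alphabet $\Sigma$. A \emph{local condition}
is a Boolean combination of the statements ``the node has label $a$'', ``it has a
child with label $a$'', and ``it has an ancestor at distance $m$ with label
$a$'', where $m\ge1$ is in binary. A tree satisfies the condition if all its
nodes do. It is \emph{balanced} if all its leaves have the same depth.

\begin{lemma}\label{lem:trees}
The following reductions can be computed in polynomial time, both to
satisfiability and to model checking.
\begin{enumerate}
\item The existence of a tree satisfying a given local condition reduces to
      \Flo.
\item The existence of a balanced such tree reduces to \Cei, and also to \Flo{}
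      with one parameter.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the letters of $\Sigma$ and two further letters $\rt$ and $\fin$. Let
$\Theta$, evaluated at a position $i_0$, assert
$\rt\land\neg\fin\land\F\,\fin$, and require the following at every position
from $i_0$ on:
\begin{itemize}
\item exactly one letter of $\Sigma\cup\{\fin\}$ holds;
\item one of $\neg\fin\land\inc\land\X(\neg\fin\land\neg\rt)$,
      \ $\neg\fin\land\neg\rt\land\dec\land\X\neg\fin$, and
      $(\rt\lor\fin)\land\X_{[0,0]}\fin$ holds;
\item $a\land\inc\to x.\bigl(y.(y>x)\U_{[0,\infty)}y.(y=x\land a)\bigr)$, for
      each $a\in\Sigma\cup\{\rt,\neg\rt\}$.
\end{itemize}
Consider the finite segment from $i_0$ to the last position before $\fin$ first
holds. In it, every increment opens an arc whose ends agree on $\Sigma$ and on
$\rt$. By induction along the segment, the value never falls below $\tau_{i_0}$,
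and $\rt$ holds exactly when the value equals $\tau_{i_0}$. The segment ends at
a $\rt$ position, after which the value is constant. So the segment is the
depth-first traversal of a finite ordered tree, and all visits to a node carry
the same label. Conversely, every labelled tree gives a model of $\Theta$ in
this way.

The first visits to nodes are $i_0$ and the positions entered by an increment.
At a first visit, the statements about a child and about an ancestor are
expressed by
\[
x.\bigl(\top\U_{[0,\infty)}y.(y=x+1\land a)\bigr)
\quad\text{and}\quad
x.\bigl(y.(y>x-m)\U_{[-m,\infty)}y.(y=x-m\land a)\bigr).
\]
The second formula finds the ancestor when the traversal next returns to it. Let
$\chi$ be the resulting translation of the local condition. Then
$\F(\Theta\land\chi\land\G(\inc\to\X\chi))$ gives the first reduction.

For balanced trees, add to $\chi$ that a node without children satisfies
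$x.(x=\pi)$. This gives the reduction to \Flo{} with one parameter. For \Cei,
reverse the sign of all differences and guards, so that the value decreases with
the depth, and use $x.(x\le0)$ at the leaves. Any balanced tree is obtained by
giving the root a value equal to the depth of the leaves.

If one of these formulae is satisfiable, it has a model that is a walk with
exactly one letter of $\Sigma\cup\{\fin\}$ at each position. In the \Cei{} case,
this walk begins by climbing to the value of the root. All such walks are
generated by a one-counter automaton with $2(|\Sigma|+1)$ states, which gives
the reductions to model checking.
\end{proof}

\subsection{Hardness for \Flo, \Win, and \Cei}

Let $n$ be given in unary, and put $K=2^n+2$. In both tree reductions a label
contains a \emph{symbol} and a \emph{tag}, and we impose these local conditions.
A node has the symbol $\#$ iff it has no parent or its parent has the symbol
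$\$$. It has the symbol $\$$ iff it has an ancestor at distance $K-1$ with the
symbol $\#$. A node without $\#$ has the tag of its parent, and a node without
$\$$ has a child.

Every branch then splits into \emph{blocks} of $K$ nodes. A block has a constant
tag and consists of $\#$, then $2^n$ \emph{inner} nodes, then $\$$. The first
block of a branch is recognised by the absence of an ancestor at distance $K$.
The Turing machines below start on the blank tape, with the input built into
their states. A cell holds a tape symbol or, under the head, a pair of a state
and a tape symbol.

\begin{proposition}
Satisfiability and model checking are 2EXPTIME-hard for \Flo{} and EXPSPACE-hard
for \Win.
\end{proposition}
\begin{proof}
Take an alternating machine that uses $2^n$ cells, and whose existential and
universal configurations have two successors each. Acceptance for such machines
is 2EXPTIME-hard~\cite{CKS81}. For $b\in\{1,2\}$, a cell of the $b$-th successor
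is a function $f_b$ of the same cell and its two neighbours, where $\#$ and $\$$
serve as end markers.

A tag is a pair of a number $b$ and a mode, which is existential, universal or
accepting. In the first block, an inner node holds the initial head cell if its
parent has $\#$, and a blank otherwise. In later blocks, an inner node holds
$f_b$ of the symbols of its ancestors at distances $K+1$, $K$ and $K-1$. A node
that holds a state must have the mode of that state, which excludes rejecting
states. A $\$$ node has a child if its mode is existential, has children with
both values of $b$ if it is universal, and has no child if it is accepting.

In a tree satisfying these conditions, consecutive blocks hold successive
configurations. By induction from the leaves, the machine accepts from each of
them. Conversely, an accepting computation tree yields such a tree.
Lemma~\ref{lem:trees} gives the bound for \Flo.

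Without universal states, acceptance is EXPSPACE-hard and the tree can be taken
to be a path. Write this path along the walk $\tau_i=i$, followed by $\fin$. The
statement about a child becomes $\X a$, and the one about an ancestor becomes
$x.(\top\Si_{[-m,0]}y.(y=x-m\land a))$. These are \Win{} formulae, and the
labelled walks in question are generated by a one-counter automaton of
polynomial size.
\end{proof}

In the next proof, balance keeps the branches of a tree at the same step of a
computation. The same idea shows that emptiness is PSPACE-hard for alternating
automata over one letter~\cite{JS07}. Here the cells also need exponentially
long addresses.

\begin{proposition}
Satisfiability and model checking are 2EXPSPACE-hard for \Cei, and for \Flo{}
with one parameter.
\end{proposition}
\begin{proof}
Take a deterministic machine that uses $B=2^{2^n}$ cells and repeats a halting
configuration forever. Let $T(t,j)$ be the content of cell $j$ at step $t$. The
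head never leaves the tape, so for a suitable function $f$ we have
\[
T(t+1,j)=f\bigl(T(t,j-1),T(t,j),T(t,j+1)\bigr),
\]
with $j$ taken modulo $B$. It is 2EXPSPACE-hard to decide whether some $T(t,j)$
contains the accepting state.

The inner nodes of a block hold the bits of its \emph{address} $j<B$, least
significant first. Its tag consists of a direction $\eta\in\{-1,0,1\}$, a cell
content $a$, and either the mark \emph{initial} or a triple $(a_{-1},a_0,a_1)$
with $a=f(a_{-1},a_0,a_1)$. We require the following.
\begin{enumerate}
\item The content in the first block contains the accepting state.
\item The $\$$ node of an initial block has no child. The $\$$ node of any other
      block has, for each $\eta$, a child with direction $\eta$ and content
      $a_\eta$.
\item The address of a later block with direction $\eta$ is that of the
      preceding block plus $\eta$, modulo $B$.
\item An initial block with address $j$ has content $T(0,j)$.
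\end{enumerate}
The first two conditions are local. For the third, call a bit \emph{flipped} if
it differs from its ancestor at distance $K$. If $\eta=0$, no bit is flipped. If
$\eta=1$, a bit is flipped iff it is the first bit or its parent is a flipped
$0$. If $\eta=-1$, the same holds with a flipped $1$. This uses only the
ancestors at distances $1$, $K$ and $K+1$. For the fourth condition, add to the
labels a flag that records whether a $1$ has occurred in the block so far. This
suffices because $T(0,j)$ depends only on whether $j=0$. The alphabet and the
condition have polynomial size.

In a balanced tree satisfying these conditions, the leaves are the $\$$ nodes of
initial blocks. So every $\$$ node lies at distance $tK$ from all leaves below
it, for some $t$. We claim that its block, if it has address $j$, has content
$T(t,j)$. For $t=0$ this is condition~4. For $t>0$ the block is not initial. For
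each $\eta$ it is followed by a block with address $j+\eta$ and content
$a_\eta$, and $a_\eta=T(t-1,j+\eta)$ by induction. Hence $a=T(t,j)$, as claimed.
By condition~1 the machine accepts.

Conversely, if $T(t,j)$ contains the accepting state, unfolding the recurrence
$t$ times gives a balanced tree that satisfies the conditions.
Lemma~\ref{lem:trees} concludes the proof.
\end{proof}

\subsection{Guards that are unbounded on opposite sides}

Satisfaction of a formula is an arithmetical property of the state sequence, so
all our problems are in $\Sigma^1_1$. The next result completes
Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:mixed}
Satisfiability and model checking are $\Sigma^1_1$-hard for \Mix.
\end{proposition}
\begin{proof}
It is $\Sigma^1_1$-hard to decide whether a nondeterministic Turing machine,
started on a blank one-way infinite tape, has a computation that enters a given
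state infinitely often~\cite{Har86}. We may assume that the head moves at each
step. We may also assume that the machine ignores the initial content of the
tape: it marks the rightmost cell visited, and treats a new cell as blank.

Take a one-counter automaton whose states are the transitions of the machine and
whose counter is the position of the head. It checks everything except that a
symbol read is the one last written in that cell. Let $\mathit{wr}_a$ and
$\mathit{rd}_a$ label the transitions that write and read $a$. Between
consecutive visits to a cell, the head stays on one side of it. So the missing
condition is the conjunction of
\[
\G\Bigl(\mathit{wr}_a\to\neg x.\bigl(y.(y\ne x)\U_I
 y.(y=x\land\neg\mathit{rd}_a)\bigr)\Bigr)
\]
over all symbols $a$ and the two guards $I=[0,\infty)$ and $I=(-\infty,0]$. A
plain $\G\F$ formula expresses recurrence. This proves hardness of model
checking, which reduces to satisfiability.
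\end{proof}

This proof also shows why guards must be read as invariants. If a guard
constrained only the witness of an until, the displayed formula would work with
$I=[0,0]$, and even \Win{} would be undecidable.

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
If a definable guard $I$ is bounded below, we can compute $l\in\N$ with
$I\subseteq[-l,\infty)$. Let $\beta=y.(y-x\in I)$, with $x$ and $y$ fresh. Then
$\phi_1\U_I\phi_2$ is equivalent to
$x.((\beta\land\phi_1)\U_{[-l,\infty)}(\beta\land\phi_2))$, and likewise for
$\Si_I$. So if all guards are bounded below, $L(\mathcal I)$ translates into
\Flo. If all are bounded above, it translates into \Cei{} in the same way.

Otherwise $\mathcal I$ has a member $I_1$ that is unbounded above and a member
$I_2$, possibly the same, that is unbounded below. Definable guards are
eventually periodic in both directions. So there are $a,b\ge0$ and $m\ge1$ with
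$a+m\N\subseteq I_1$ and $-b-m\N\subseteq I_2$. We reduce from recurrence for
nondeterministic two-counter machines, which is $\Sigma^1_1$-hard~\cite{AH94}.
We assume that every decrement comes with a test for positivity.

A configuration $(q,c_1,c_2)$ is coded by three positions. The first carries the
letter $q$, and their values are
\[
t_0=b+mc_1,\qquad t_1=t_0+a+mc_2,\qquad t_2=t_0+a-b .
\]
These are natural numbers, with $t_1-t_0\in I_1$ and $t_2-t_1\in I_2$. The step
to the next configuration lies in $J=[-(a+b+m),\,a+b+m]$. A transition to $q'$
with updates $d_1,d_2\in\{-1,0,1\}$ is expressed by
\[
x_0.\X_{I_1}x_1.\X_{I_2}x_2.\X_J\,x_3.(q'\land\X_{I_1}x_4.\theta).
\]
Here $\theta$ states that $x_2=x_0+a-b$, $x_3=x_0+md_1$ and
$x_4=x_1+m(d_1+d_2)$. It also contains the tests of the transition, where
$c_1=0$ is written $x_0=b$ and $c_2=0$ is written $x_1=x_0+a$. The initial
configuration is described by
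$q_0\land x_0.(x_0=b\land\X_{I_1}x_1.(x_1=x_0+a))$. With plain operators we
require that exactly every third position carry a state letter, that this letter
be unique, that some transition from it be applied, and that $q_0$ recur. By
induction on the configurations, the models of the resulting formula are the
codes of the recurring computations.
\end{proof}

\section{Conclusions}
\label{sec:concl}

Over the natural numbers, TPTL with past operators does not need monotonic
values in order to be decidable. It is enough that all operators applied to open
formulae stop on the same side. Among the families of definable guards, with
bounded intervals available, this condition is also necessary. The two logics
treated in~\cite{GGMR18} are fragments of \Flo, and a single shift operator
serves both. Floors give 2EXPTIME-completeness, while ceilings give
2EXPSPACE-completeness, because under a ceiling a test for zero can force a tree
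to be balanced.

Our procedures for the one-sided logics are not one-pass tableaux, since they
compute or verify summaries separately. We leave open whether the scan equations
can be turned into a tree-shaped tableau with a practical pruning rule. We have
also treated only one quantity. Two independent non-monotonic quantities with
zero tests simulate a two-counter machine even under bounded guards. The
combination of monotonic time with one guarded resource is the natural next case
for timeline-based planning.

\end{document}
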